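# VALIDATING SINGLE-INDEX MODELS UNDER UNIMODALITY WITH A SAMPLE SIZE LINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

A single-index regression function is constant on each member of a family of parallel hyperplanes. We check this model against all bounded regression functions that are Lipschitz in the mean and unimodal (quasi-convex throughout, or quasi-concave throughout) on the members of some such family. The errors are sub-Gaussian and the link has bounded variation. The $p$ covariates are normal with unknown parameters, or have a known, smooth, strongly log-concave density. Estimating these alternatives takes $\exp(c\sqrt p)$ observations. Nevertheless, departures of $L^1$-size $(p/n)^{1/3-o(1)}$ are detected uniformly as $n/p\to\infty$, and the test statistic yields an honest upper confidence bound for the error of the fitted model. The rate is optimal up to the $o(1)$ and a factor $\log^2n$. The main tool is a dimension-free inequality for quasi-convex functions. If two peaks of opposite sign are allowed, or if the design density is known only up to a fixed factor, at least $\exp(cp^{1/3})$ observations are needed.

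**1. Introduction.** Let $Y$ be a response, $X$ a vector of $p$ covariates and $m(x)=\mathbb E(Y|X=x)$. The single-index model states that $m(x)=\Phi(\beta^Tx)$ for an unknown direction $\beta$ and an unknown link $\Phi$. It is used because it can be fitted when $p$ is far too large for nonparametric regression. One would like to know whether it can also be checked in that situation, and whether passing the check says anything about the quality of the fit.

Checks were proposed by Fan and Li [9], Xia, Li, Tong and Zhang [22], Stute and Zhu [19], Escanciano and Song [8] and Maistre and Patilea [14]. Our starting point is [19]. There, weighted sums of residuals are directed at alternatives $\Phi(\beta^Tx)+n^{-1/2}s(x)$, and trigonometric weights are suggested for unspecified $s$ and for peaks. The rate does not involve $p$. However, $p$ is fixed, and the maximin statement concerns a finite-dimensional space of functions $s$. The dimension-free rate in [14] also refers to a fixed direction. Tan and Zhu [20] let $p$ grow, for a parametric link.

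When power is required uniformly over a nonparametric class, the dimension returns. For alternatives of smoothness $r>p/4$, the usual separation rate is $n^{-2r/(4r+p)}$. See [10, 12], and [5] for a single-index model with a given direction. Testing rates also limit the size of honest confidence sets [16]. Thus, for large $p$, smoothness alone allows almost no conclusion to be drawn from acceptance.

The examples in [19] suggest another kind of assumption. The departures $\sum|x_l|$ and $(x_1^2+x_2^2)^{1/2}$ simulated there are convex, a peak is typically unimodal, and both data sets are analyzed with the weight $\sum x_l^2$. We show that this weight, together with linear weights localized in two directions, controls every bounded departure that is Lipschitz in the mean and unimodal on parallel hyperplanes. This holds for normal designs. With suitably modified weights it holds for known, smooth, strongly log-concave designs.

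As a result, with sub-Gaussian errors and links of bounded variation, $p\rho^{-3-o(1)}$ observations suffice to detect all such departures of $L^1$-size $\rho$. If the model is true, they also suffice to certify that the fit is within $\rho$ of the regression function. Both the factor $p$ and the exponent $3$ are necessary, up to logarithms. The alternatives may depend on all covariates in a complicated way. They include the indicators of all convex sets, which cannot be estimated to a small fixed accuracy from fewer than $\exp(c\sqrt p)$ normal observations [13].

The closest mathematical precedent is the work of De, Nadimpalli and Servedio [6, 7] on convex sets in Gaussian space; see Discussion 2.7. Section 2 contains the statistics and the results, Section 3 gives examples, and Section 4 contains the proofs.

**2. Main theorems.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $p\ge4$, and put $\varepsilon=Y-m(X)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $X$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use the following conditions.

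A. $|m|\le1$, and $\mathbb E(e^{t\varepsilon}|X)\le e^{t^2/2}$ for all real $t$.

B. One of the following holds.

(i) $X$ has mean zero and a known density $e^{-U}$, where $U$ is twice continuously differentiable and $\kappa^{-1}\mathrm{Id}\le\nabla^2U\le\kappa\,\mathrm{Id}$.

(ii) $X$ is normal with unknown mean and unknown nonsingular covariance matrix. In this case $\kappa=1$, and $|s|$ in (2.2) below is the Mahalanobis length.

Condition A allows binary responses and heteroscedastic errors. Fix $M\ge8$. The null model is

$$\mathcal N=\{\Phi(\beta^Tx):\ |\beta|=1,\ |\Phi|\le1,\ \Phi\text{ has total variation at most }M\}.\tag{2.1}$$

A function $f$ is quasi-convex if all sets $\{f\le t\}$ are convex. We consider two classes of Borel functions with $|m|\le1$. The class $\mathcal U_1$ consists of those for which $m$ or $-m$ is quasi-convex on $\mathbb R^p$. The class $\mathcal U_2$ consists of those for which, for some $\beta\ne0$, one of $m$ and $-m$ is quasi-convex on every hyperplane $\{\beta^Tx=u\}$, and

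$$\mathbb E|m(X+s)-m(X)|\le\kappa M|s|\qquad\text{for all }s\in\mathbb R^p.\tag{2.2}$$

Condition (2.2) permits jumps. It holds whenever the variation of $m$ along each line is at most $M$, because the conditional densities on lines are bounded by $(\kappa/2\pi)^{1/2}$. Hence $\mathcal N\cup\mathcal U_1\subset\mathcal U_2$.

Let $g\in\mathcal N$ be the fit to be checked. It is either fixed or computed from independent data. Put $r_i=Y_i-g(X_i)$. Under B(i), define the weights

$$W(x)=x^T\nabla U(x)-p,\qquad\psi(x)=(1,\nabla U(x))\in\mathbb R^{p+1}.$$

Under B(ii), standardize $x$ to $\tilde x$ with the mean and covariance matrix of $n$ further independent covariate vectors, and use $|\tilde x|^2-p$ and $(1,\tilde x)$ instead. The first statistic is

$$Q_n=\frac1n\sum_{i=1}^nr_i[W(X_i)-\bar W_n],$$

where $\bar W_n$ is the average of the $W(X_i)$.

The second statistic localizes $\psi$. Let $\tau$ be a finite family of disjoint cells. Put $H_{ij}=\psi(X_i)^T\psi(X_j)$ if $X_i$ and $X_j$ lie in the same cell of $\tau$, and $H_{ij}=0$ otherwise. With $0/0=0$, set

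$$S_n(\tau)=\frac1{n\|H\|}\sum_{i\ne j}H_{ij}r_ir_j.$$

The cells depend on the class $\mathcal U_d$, $d=1,2$. Let

$$\rho_1=\max\{(p/n)^{1/2},(\sqrt p/n)^{2/5}\},\quad\rho_2=(p/n)^{1/3},\quad K=\lceil1/\rho_d\rceil,\quad L=\log K.$$

For $d=1$ we use one family $\tau$. Its cells are the slabs on which the index of $g$ lies in one of $K$ equal subintervals of $[-L,L]$. Under B(ii) the index is first standardized with the auxiliary sample. For $d=2$ we use all families whose cells are

$$\{x:\lfloor a_1^Tx+b_1\rfloor=j,\ \lfloor a_2^Tx+b_2\rfloor=l\},\qquad1\le j,l\le K,$$

for some $a_1,a_2\in\mathbb R^p$ and $b_1,b_2\in\mathbb R$. Finally, put

$$T_n=|Q_n|+\max_\tau S_n(\tau)_+^{1/2}.$$

THEOREM 2.1. *Assume* A *and* B*, and let $d\in\{1,2\}$ and $0<\alpha<1$. There is a constant $C$, depending only on $\alpha,\kappa,M$, such that the following holds for $n\ge Cp$ and every $g\in\mathcal N$, with $\Lambda=\exp(C\sqrt{L\log L})$.*

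(a) *For every $m\in\mathcal U_d$,*

$$\mathbb P\{\|m-g\|_1\le\Lambda(T_n+\rho_d)\}\ge1-\alpha.\tag{2.3}$$

(b) *For every $m\in\mathcal N$,*

$$\mathbb P\{T_n\le C(\|m-g\|_2+L^{1/4}\rho_d)\}\ge1-\alpha.$$

Part (a) is a confidence statement that does not presuppose the single-index model. Part (b) says that the bound is small when the model holds and the fit is good. Note that $\Lambda=\rho_d^{-o(1)}$ as $n/p\to\infty$. Now let $g=\hat g$ be the least squares fit of Lemma 4.6, computed from another $n$ observations.

COROLLARY 2.2. *Assume* A *and* B*, and take $d=2$. There are constants $C_1,C_2$, depending only on $\alpha,\kappa,M$, with the following properties. Let $n\ge C_2p$ and*

$$\rho^*=(p/n)^{1/3}\exp\Big(C_2\sqrt{\log(n/p)\log\log(n/p)}\Big).$$

*The test that rejects when $T_n>C_1\sqrt L\rho_2$ has level $\alpha$ on $\mathcal N$. Its power is at least $1-\alpha$ at every $m\in\mathcal U_2$ whose $L^1$-distance from $\mathcal N$ is at least $\rho^*$. For $m\in\mathcal N$, the radius of the confidence ball* (2.3) *around $\hat g$ is at most $\rho^*$ with probability at least $1-\alpha$.*

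For the lower bounds, define the risk of a test as its probability of a type I error plus the supremum of its probabilities of a type II error.

THEOREM 2.3. *Let $X$ be standard normal and $Y\in\{-1,1\}$, and let $d\in\{1,2\}$. For each $\eta>0$ there are $c,C>0$, depending only on $\eta$, with the following property. Suppose that either*

$$\rho=c\min\{1,(p/n)^{1/2}\},\qquad\text{or}\qquad n\ge Cp\ \text{ and }\ \rho=c\rho_d/\log^2n.$$

*Consider the alternatives $m\in\mathcal U_d$ that have $L^1$-distance at least $\rho$ from every function $G(\theta^Tx)$, with $G$ measurable and $\theta\in\mathbb R^p$. There is a $g\in\mathcal N$ such that every test of $m=g$ against these alternatives has risk at least $1-\eta$.*

Thus the separation rate can tend to zero if and only if $n/p\to\infty$. For $p\le n^a$ with fixed $a<1$, the minimax rate over $\mathcal U_2$ is $(p/n)^{1/3+o(1)}$. Confidence bounds obey the same limit. Any bound for $\|m-g\|_1$ with coverage $1-\alpha$ on $\mathcal U_d$ defines a test, and so must be at least $\rho$ with probability at least $1-\alpha-\eta$ when $m=g$.

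Theorem 2.1 rests on the following inequality. It says that $q+1$ moments control the whole oscillation of a quasi-convex function of $q$ variables.

THEOREM 2.4. *Let $V\in\mathbb R^q$ have a law as in* B(i)*. There are $C,\delta_0>0$, depending only on $\kappa$, such that for every quasi-convex $f$ with $|f|\le2$, every $0<\delta\le\delta_0$ and $R=\sqrt{\log(1/\delta)}$,*

$$\mathbb E|f-\mathbb Ef|\le e^{CR\sqrt{\log R}}\Big\{\mathbb E[f\cdot(V^T\nabla U-q)]+CR\,|\mathbb E[f\nabla U]|+CR^2\delta\Big\}.\tag{2.4}$$

*Here $f$ and $\nabla U$ are evaluated at $V$.*

Neither unimodality nor information about the design can simply be dropped.

PROPOSITION 2.5. *For each $\eta>0$ there is a $c>0$ with the following property. Let $p\to\infty$, $n\le\exp(cp^{1/3})$ and $Y\in\{-1,1\}$. Under the null hypothesis let $m=0$ and let $X$ be standard normal. Every test has risk at least $1-o(1)$ against the alternatives at $L^1$-distance at least $1/5$ from $\mathcal N$ in either of the following families, where $A$ and $A'$ range over convex sets.*

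(a) *$X$ is standard normal and $m=1_A-1_{A'}$.*

(b) *$m=1-2\cdot1_A$, and the density of $X$ with respect to the standard normal law lies in $[1-\eta,1+\eta]$.*

REMARK 2.6. For $d=1$ no search is involved, and $T_n$ is computed in $O(np^2)$ operations once the weights are evaluated. For $d=2$, and for the least squares fit, we make no claim about computing time. The critical values depend on $\kappa$, $M$ and the scale fixed in A, and we have not tried to make them numerically sharp. We do not know whether $\Lambda$ can be replaced by a power of $L$.

DISCUSSION 2.7. De, Nadimpalli and Servedio [7] show that the mean and the squared norm detect the truncation of a standard normal law to a convex set, from a number of observations linear in the dimension. They also treat mixtures of truncations to symmetric convex sets, and observe that general mixtures are undetectable. The idea of bounding a dilation derivative through isoperimetry, used in Lemma 4.1(c), comes from [6]. The covariance matrix of a convex restriction was exploited by Vempala [21].

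A quasi-convex function is a mixture of nested convex sets without any symmetry, and the moments of different level sets can cancel. The new step is to limit this cancellation. Each time it passes to a smaller level set, that set becomes thin in one more direction, and thinner in the previous ones (Lemma 4.2).

Weights built from the score of the design go back to Stoker [18]. Estimating the distance to a preliminary fit on fresh data is a standard route to confidence sets [16]. Theorem 2.3 uses the second moment method [12]. Proposition 2.5 uses Nazarov's random polytopes [15], in the manner of [4].

**3. Examples.**

EXAMPLE 3.1. Every monotone transform, bounded by one, of a convex or concave function belongs to $\mathcal U_1$. This covers a binary regression whose linear predictor is disturbed by an arbitrary convex function. The logistic model (3.2) of [19] is a special case. Indicators of intersections of any number of halfspaces also belong to $\mathcal U_1$.

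EXAMPLE 3.2. Let $m(x)=\Phi(\beta^Tx)+b\varphi(x)$ with $|m|\le1$, where $0\le\varphi\le1$ is quasi-concave. Then $m\in\mathcal U_2$ if the variation of $\Phi$ is at most $M-2|b|$. The location, width and shape of the peak $\varphi$ are arbitrary, and the link need not be monotone.

EXAMPLE 3.3. Let $Y=\Phi(\beta^TX)+s(X)+\varepsilon$, with $X$ standard normal, $\varepsilon$ independent of $X$, $\Phi$ smooth and $s$ convex. Apply the check to $\tanh Y$. Its regression function is $G(\Phi(\beta^Tx)+s(x))$, where $G$ is increasing and 1-Lipschitz, so it is quasi-convex on the hyperplanes orthogonal to $\beta$. By the Cauchy–Schwarz inequality, (2.2) holds for a suitable $M$ if $\Phi'(\beta^TX)$ and the derivatives of $s$ in unit directions are bounded in $L^2$. For $s=\sum|x_l|$ and $s=|x|$ the latter bound is one in every dimension. Hence model (3.1) of [19] and the example taken there from [22] are covered. The interaction model (3.4) of [19] is not of this form.

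**4. Proofs.** Constants $c,C$ may change from line to line and never depend on $n$, $p$ or $q$. We begin with Theorem 2.4. Let $\nu$ be the law of $V$. A subscript $A$ refers to $\nu$ conditioned on a set $A$ of positive measure. We use four standard facts.

(F1) A 1-Lipschitz function of $V$ is sub-Gaussian about its mean with variance parameter $\kappa$. The boundary measure of a convex set $A$ is at least $c\nu(A)(1-\nu(A))$. See [1].

(F2) For convex $A$, $\mathrm{Var}_AF\le\kappa\,\mathbb E_A|\nabla F|^2$. See [3].

(F3) The standard deviation of a real log-concave variable is at most $C$ times its mean absolute deviation. See [2].

(F4) Conditional laws on affine subspaces satisfy the same Hessian bounds. In dimension $k$ their densities are at most $(\kappa/2\pi)^{k/2}$, as is seen by expanding the potential at its minimum. By averaging, $k$-dimensional marginal densities obey the same bound.

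Put $b_A=\mathbb E_AV$ and $a_A=\mathbb E_A\nabla U$. Since $V$ and $\nabla U(V)$ are centered, (F1) gives

$$|b_A|+|a_A|\le C\sqrt{\log(e/\nu(A))},\qquad\nu(A)a_A=-(1-\nu(A))a_{A^c}.\tag{4.1}$$

For convex $A$, let $\mathbf n$ be the outer normal, and let $\lambda_A$ be surface measure on $\partial A$ weighted by $e^{-U}/\nu(A)$. The divergence theorem gives

$$\iota_A(x):=\mathbb E_A[q-(V-x)^T\nabla U]=\int(y-x)^T\mathbf n(y)\,\lambda_A(dy).\tag{4.2}$$

So $\iota_A$ is affine, has gradient $a_A$ and is nonnegative on $A$.

LEMMA 4.1. *Let $B\subset A$ be convex sets of positive measure.*

(a) *For bounded Lipschitz $F$, put $v=\mathbb E_A[\nabla F-F\nabla U]$. Then, for $x,x'\in A$,*

$$|v^T(x-x')|\le\|F\|_\infty[\iota_A(x)+\iota_A(x')],\qquad\mathrm{sd}_B(v^TV)\le C\|F\|_\infty\iota_A(b_B).$$

(b) *Let $e$ be a unit eigenvector of $\mathrm{Cov}_AV$ with eigenvalue $\sigma^2$. There is an $F$ with $\|F\|_\infty\le2$ for which $v=(\omega/\sigma)(e+r)$, where $3/8\le\omega\le1/2$ and $|r|\le C\sigma$.*

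(c) *$\iota_A(b_A)\ge c_1(1-\nu(A))$, where $c_1>0$ depends only on $\kappa$.*

PROOF. (a) We have $v=\int F\mathbf n\,d\lambda_A$. For $y\in\partial A$, convexity gives

$$|(x-x')^T\mathbf n|\le(y-x)^T\mathbf n+(y-x')^T\mathbf n.$$

This proves the first bound. For the second, draw $x$ and $x'$ independently from $\nu_B$ and apply (F3).

(b) Truncate $e^T(V-b_A)/(2\sigma)$ to $[-1,1]$ and center the result under $\nu_A$. By Chebyshev's inequality, $\mathbb E_A\nabla F=(\omega/\sigma)e$ with $\omega$ as stated. By (F2), $|\mathrm{Cov}_A(F,\nabla U)|\le C$.

(c) Suppose that some $\sigma$ is below a sufficiently small constant $c_0$. For the vector $v$ of (b),

$$\mathrm{sd}_A(v^TV)\ge\sigma|v^Te|\ge1/4.$$

Part (a) with $B=A$ then gives $\iota_A(b_A)\ge c$. Otherwise, for each $y\in\partial A$, the variable $(y-V)^T\mathbf n(y)$ is nonnegative under $\nu_A$ and has standard deviation at least $c_0$. By (F3) its mean is at least $c$. Now use (4.2) and (F1). □

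From now on $\delta_0$ is small enough, so that $R$ is large. Call a convex set regular if its measure lies in $[\delta,1-\delta]$.

LEMMA 4.2. *Let $A_0\supset\dots\supset A_J$ be regular sets such that*

$$\iota_{A_k}(b_{A_{k+1}})<R^{-4}(1-\nu(A_k)),\qquad0\le k<J.$$

*Then $J\le R/\sqrt{\log R}$.*

PROOF. Let $\sigma_1(A)\le\sigma_2(A)\le\cdots$ be the square roots of the eigenvalues of $\mathrm{Cov}_AV$, and put $\Pi_k(A)=\sigma_1(A)\cdots\sigma_k(A)$. We show by induction that, for $k\le\min(J,R)$, we have $k\le q$ and

$$\sigma_i(A_k)\le R^{-2}\quad(i\le k),\qquad\Pi_k(A_k)\le R^{-k(k+1)}.\tag{4.3}$$

The case $k=0$ is trivial. For the induction step write $A=A_k$ and $B=A_{k+1}$. Let $v_1,\dots,v_k$ be the vectors of Lemma 4.1(b) for orthonormal eigenvectors belonging to the $k$ smallest eigenvalues. Since $|r_i|\le CR^{-2}$ and $k\le R$, the matrix with columns $e_i+r_i$ has singular values at least $1/2$. Hence, for $t\in\mathbb R^k$,

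$$\Big|\sum_{i=1}^kt_iv_i\Big|\ge cR^2|t|,\qquad\mathrm{vol}(v_1,\dots,v_k)\ge c^k/\Pi_k(A).\tag{4.4}$$

Add the vector $v_0=a_A/(1-\nu(A))$, which corresponds to a constant $F$. By (4.1), $|v_0|\le CR$. Lemma 4.1(a) yields

$$\mathrm{sd}_B(v_i^TV)\le CR^{-4},\qquad0\le i\le k.\tag{4.5}$$

We next show that $v_0$ is a new direction. Put $u=b_A-b_B$, so that $|u|\le CR$. By Lemma 4.1(c), $\iota_A(b_B)\le\iota_A(b_A)/2$. Therefore

$$v_0^Tu=\frac{\iota_A(b_A)-\iota_A(b_B)}{1-\nu(A)}\ge\frac12\max\{c_1,\iota_A(b_A)\}.$$

By Lemma 4.1(a), $|v_i^Tu|\le4\iota_A(b_A)\le8v_0^Tu$ for $i\ge1$. Write $v_0=\sum_{i\ge1}t_iv_i+w$, with $w$ orthogonal to $v_1,\dots,v_k$. By (4.4), $|t|\le C/R$. Hence

$$w^Tu\ge(1-C\sqrt k/R)\,v_0^Tu\ge c,\qquad\text{so}\qquad|w|\ge c/R.$$

Consider a unit vector in the span of $v_0,\dots,v_k$. Its coefficient on $v_0$ is at most $CR$ in absolute value. By (4.4), its other coefficients have Euclidean norm at most $C$. By (4.5), the standard deviation under $\nu_B$ in its direction is at most $CR^{-3}\le R^{-2}$. Thus $\sigma_{k+1}(B)\le R^{-2}$.

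Now apply eigenvalue interlacing and Hadamard's inequality to the covariance matrix of $(v_i^TV)_{0\le i\le k}$ under $\nu_B$. This gives

$$\Pi_{k+1}(B)\,\mathrm{vol}(v_0,\dots,v_k)\le(CR^{-4})^{k+1}.$$

It follows that $\Pi_{k+1}(B)\le R(CR^{-4})^{k+1}\Pi_k(A)\le R^{-2(k+1)}\Pi_k(A)$. This proves (4.3).

Let $k\ge1$. By Markov's inequality, half the mass of $A_k$ lies in the cylinder

$$\sum_{i\le k}[e_i^T(x-b_{A_k})]^2/\sigma_i^2(A_k)\le2k,$$

where the $e_i$ now belong to $A_k$. By (F4),

$$e^{-R^2}\le\nu(A_k)\le C^k\Pi_k(A_k)\le R^{-k^2}.$$

Take $k=\min(J,\lfloor R\rfloor)$ to finish the proof. □

PROOF OF THEOREM 2.4. Rounding preserves quasi-convexity, so by uniform approximation we may assume that $f$ has finitely many values. Then, almost everywhere,

$$f=\text{const}-\sum_th_t1_{A_t},\qquad h_t>0,\quad\sum_th_t\le4,$$

with convex sets $A_1\subset A_2\subset\cdots$ of measures $\nu_t\in(0,1)$. Put $w_t=h_t\nu_t(1-\nu_t)$. Then $\mathbb E|f-\mathbb Ef|\le2\sum w_t$, and the sets that are not regular contribute at most $8\delta$ to this bound. For every $x$,

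$$\sum_th_t\nu_t\iota_{A_t}(x)=\mathbb E[f\cdot(V^T\nabla U-q)]-x^T\mathbb E[f\nabla U].$$

Let $|x|\le CR$. Since $\iota_A(x)\ge a_A^T(x-b_A)$, (4.1) shows that the $t$th summand is at least $-CR^2(w_t+h_t\delta)$. Consequently,

$$\sum_{t\text{ regular}}h_t\nu_t\iota_{A_t}(x)\le\Gamma,\tag{4.6}$$

where $\Gamma$ is the expression in braces in (2.4). Each summand in (4.6) is at least $-CR^2w_t$.

Divide the regular indices into consecutive blocks. The first block starts at the first regular index. If a block starts at $t_j$, the next starts at the first regular $t>t_j$ for which

$$\iota_{A_t}(b_{A_{t_j}})<R^{-4}(1-\nu_t).$$

By Lemma 4.2 there are at most $1+R/\sqrt{\log R}$ blocks.

Let $G_j$ be the sum of the $w_t$ over the first $j$ blocks, and take $x=b_{A_{t_j}}$ in (4.6). Each summand in block $j$ is at least $R^{-4}w_t$; for $t=t_j$ this follows from Lemma 4.1(c). Summands in later blocks are nonnegative, because their sets contain $x$. Thus

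$$R^{-4}(G_j-G_{j-1})-CR^2G_{j-1}\le\Gamma,\qquad G_0=0.$$

In particular $\Gamma\ge0$. If there is no regular set, this follows directly from (4.6). Iteration gives $G_j\le(CR^6)^j\Gamma$. Insert the bound on the number of blocks and enlarge $C$. □

We turn to Theorem 2.1, and write $\Delta=m-g$. Under B(ii) the statistics and the classes are affine invariant, so we take $X$ to be standard normal. In what follows $W$ and $\psi$ are the weights of the true density. Their estimated versions are denoted by $\hat W$ and $\hat\psi$.

For $m\in\mathcal U_d$, choose a $d$-dimensional subspace that contains the index direction of $g$ and, if $d=2$, the vector $\beta$ associated with $m$. Write $x=(z,v)$ and $X=(Z,V)$ in orthonormal coordinates of this subspace and its complement, and let $q=p-d$.

LEMMA 4.3. *Let $m\in\mathcal U_d$. Let $\tau_0$ divide a cube in the $z$-coordinates into $K^d$ equal subcubes. Suppose that the cube contains $[-L/2,L/2]^d$ and is contained in $[-2L,2L]^d$. Then, for $K\ge C$,*

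$$\|\Delta\|_1\le e^{C\sqrt{L\log L}}\Big\{|\mathbb E\Delta W|+\sum_{I\in\tau_0}|\mathbb E\Delta1_I\psi|+K^{-1}\Big\}.$$

PROOF. After a change of sign, $\Delta(z,\cdot)$ is quasi-convex for every $z$. Put $\delta=K^{-2}$ and $\mu(z)=\mathbb E[\Delta\psi|Z=z]$.

By (F1) and (F4), $|\nabla_zU|$ is sub-Gaussian. Given $Z$, the vector $\nabla_vU$ is centered and sub-Gaussian in each direction. Hence, for every measurable field $e(\cdot)$ of unit vectors,

$$\mathbb E\exp\{(e(Z)^T\psi(X))^2/C\}\le2.\tag{4.7}$$

In particular, $\mathbb E|\mu(Z)|^2\le C$.

Let $\bar v(z)=\mathbb E[V|Z=z]$. Its derivative is $-\mathrm{Cov}(V,\nabla_zU|Z=z)$, which is bounded by (F2). Since $\mathbb E\bar v(Z)=0$, we have $|\bar v(z)|\le C(1+|z|)$. Also,

$$(v-\bar v(z))^T\nabla_vU-q=W+d-z^T\nabla_zU-\bar v(z)^T\nabla_vU.$$

Theorem 2.4, applied to the conditional law, therefore gives

$$\mathbb E[|\Delta|\,|\,Z=z]\le|\mu(z)|+e^{CR\sqrt{\log R}}\{\mathbb E[\Delta W|Z=z]+C(R+|z|)|\mu(z)|+CR^2\delta\}.$$

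Integrate over $z$. The complement of the cube has probability at most $Ce^{-cL^2}$, so its contribution to $\mathbb E(R+|Z|)|\mu(Z)|$ is at most $C/K$. Powers of $L$ can be absorbed in the exponential factor. It therefore remains to bound the integral of $|\Theta|$ over the cube, where

$$\Theta(z)=\int(\Delta\psi e^{-U})(z,v)\,dv.$$

Comparing $\Theta$ with its cell averages, we get

$$\sum_I\int_I|\Theta|\le\sum_I\Big|\int_I\Theta\Big|+2^d\sup_{|s|\le CL/K}\int|\Theta(z+s)-\Theta(z)|\,dz.\tag{4.8}$$

For a suitable field $e(\cdot)$, the last integral equals

$$\mathbb E\{[\Delta(X+s)-\Delta(X)]e(Z)^T\psi(X)\}+\int\Delta(x+s)\,e(z)^T[(\psi e^{-U})(x+s)-(\psi e^{-U})(x)]\,dx.$$

In the first term, truncate $e(Z)^T\psi$ at $CR$. By (2.2) and (4.7), this term is at most $C(R|s|+\delta)$. For the second, integrate

$$\partial_s(\psi e^{-U})=(\partial_s\psi-\psi\,\partial_sU)e^{-U}$$

along the shift. We have $|\partial_s\psi|\le\kappa|s|$ and $\|\partial_sU\|_2\le C|s|$. So (4.7) and the Cauchy–Schwarz inequality bound the second term by $C|s|$. Thus the supremum in (4.8) is at most $CL^{3/2}/K$. Since $\int_I\Theta=\mathbb E\Delta1_I\psi$, the lemma follows. □

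In the next three lemmas $n\ge Cp$. "With high probability" means with probability at least $1-\alpha/10$, and constants may depend on $\alpha$. The choice of $K$ ensures that

$$p/n\le CK^{-2},\qquad\sqrt{K^dp^d}/n\le CK^{-2}.\tag{4.9}$$

Under B(ii), let $\bar X$ and $\hat\Sigma$ be the auxiliary mean and covariance matrix. With high probability,

$$|\bar X|+\|\hat\Sigma-\mathrm{Id}\|\le C\sqrt{p/n}\le1/10.\tag{4.10}$$

We work on this event. Then $\hat\psi=G\psi$ for a matrix $G$ with $\|G\|,\|G^{-1}\|\le2$. Under either part of B, one of the families used in $T_n$ is a family $\tau_0$ as in Lemma 4.3, and it does not depend on the main sample.

LEMMA 4.4. *With high probability,*

$$\max_\tau S_n(\tau)\le C(\|\Delta\|_2^2+\sqrt LK^{-2}).\tag{4.11}$$

*For a family $\tau_0$ as above, with high probability,*

$$\sum_{I\in\tau_0}|\mathbb E\Delta1_I\psi|\le CL^{3/2}\big(S_n(\tau_0)_+^{1/2}+K^{-1}\big).\tag{4.12}$$

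PROOF. Condition on all covariates. Let $B$ be $H/\|H\|$ with its diagonal removed. Since $H$ is nonnegative definite,

$$\|B\|\le1,\qquad\|B\|_F^2\le\operatorname{rank}H\le D:=K^d(p+1).$$

Let $\boldsymbol\Delta$ and $\boldsymbol\varepsilon$ be the vectors of sample values. The Hanson–Wright inequality [17] gives

$$\boldsymbol\varepsilon^TB\boldsymbol\varepsilon\le C(\|B\|_F\sqrt t+\|B\|t)$$

outside an event of probability $2e^{-t}$. Also, $\boldsymbol\varepsilon^TB\boldsymbol\Delta\le|\boldsymbol\Delta|\sqrt{2t}$ outside an event of probability $e^{-t}$. Off these events,

$$nS_n(\tau)\le2|\boldsymbol\Delta|^2+C(\sqrt{Dt}+t).$$

For $d=1$ take $t=C$. For $d=2$, recall that $N\ge k$ affine functions on $\mathbb R^k$ have at most $(CN/k)^k$ sign patterns. Hence at most $(CnK/p)^{2(p+1)}\le e^{CpL}$ matrices $H$ occur, and we take $t=CpL$. Now (4.9) and Markov's inequality for $|\boldsymbol\Delta|^2$ give (4.11).

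For (4.12), the matrix $G$ only affects constants, so we omit it. By (F4), each cell has probability at most $\bar P=C(L/K)^d$, and $\bar P\ge K^{-2}$. For a unit vector $e$, (4.7) and Hölder's inequality give

$$\mathbb E\exp\{1_I(e^T\psi)^2/(CL)\}\le1+2^{1/L}\bar P^{1-1/L}\le1+C\bar P.$$

Let $\phi=(1_I\psi)_{I\in\tau_0}\in\mathbb R^D$. It follows that $\|\mathbb E\phi\phi^T\|\le\lambda:=CL\bar P$. Chernoff's bound, with a union over the cells and a $1/4$-net of the unit sphere, shows that with high probability

$$\|H\|\le CL(n\bar P+p+L)\le Cn\lambda.$$

The $U$-statistic $U_n=\|H\|S_n(\tau_0)/(n-1)$ has kernel $r_ir_j\phi(X_i)^T\phi(X_j)$ and mean $\gamma^2=|\mathbb E\Delta\phi|^2$. Since $\mathbb E(r_i^2|X_i)\le5$, Hoeffding's decomposition gives

$$\mathrm{Var}\,U_n\le C(\lambda\gamma^2/n+D\lambda^2/n^2).$$

So, with high probability,

$$\gamma^2\le2U_n+C\lambda\sqrt D/n\le C\lambda(S_n(\tau_0)_++K^{-2}).$$

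The left side of (4.12) is at most $K^{d/2}\gamma$, and $K^d\lambda\le CL^3$. □

LEMMA 4.5. *With high probability, $|Q_n-\omega\,\mathbb E\Delta W|\le C\sqrt{p/n}$ for some $\omega\in[1/2,2]$. If $m\in\mathcal N$, then $|\mathbb E\Delta W|\le C\|\Delta\|_2$.*

PROOF. We have $\mathbb EW=0$, and $\mathrm{Var}\,W\le Cp$ by (F2). Under B(i), the first claim follows from Chebyshev's inequality, with $\omega=1$.

Under B(ii), the same argument compares $Q_n$ with the covariance of $\Delta$ and $\hat W$ given the auxiliary sample. Put $\Omega=\hat\Sigma^{-1}$ and $B=\mathbb E\Delta(XX^T-\mathrm{Id})$. This covariance equals

$$\mathrm{tr}(\Omega B)-2\bar X^T\Omega\,\mathbb E\Delta X.$$

The last term is $O(\sqrt{p/n})$. Also, $\mathrm{tr}B=\mathbb E\Delta W$, and $\|B\|_F\le C$ by Bessel's inequality.

Write $\Omega=\omega\,\mathrm{Id}+\Omega_0$ with $\mathrm{tr}\,\Omega_0=0$. On (4.10), $\|\Omega_0\|_F^2\le Cp^2/n$. Given this event, the law of $\Omega_0$ is invariant under orthogonal conjugation. That action is irreducible on the traceless symmetric matrices, a space of dimension $p(p+1)/2-1$. Hence $\mathrm{tr}(\Omega_0B)$ has conditional second moment at most $C/n$. This proves the first claim.

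If $m\in\mathcal N$, then $\Delta$ depends only on a two-dimensional projection $Z$ of $X$. Integration by parts in the other coordinates gives

$$\mathbb E[W|Z]=\mathbb E[Z^T\nabla_zU|Z]-2.$$

The $L^2$-norm of the right side is at most $C$. □

PROOF OF THEOREM 2.1. Part (a) follows from Lemma 4.3, (4.12), Lemma 4.5 and (4.9). Part (b) follows from (4.11), Lemma 4.5 and (4.9). □

For the corollary let $d=2$. Let $\mathcal G\subset\mathcal N$ consist of the truncations to $[-1,1]$ of the functions

$$K^{-1}\Big(k_0+\sum_{j\le MK}s_j1\{\theta^Tx\in I_j\}\Big).$$

Here $k_0$ is an integer with $|k_0|\le K$, $s_j\in\{-1,0,1\}$, $|\theta|=1$, and the $I_j$ are open or closed right half-lines.

LEMMA 4.6. *Let $\hat g$ be a least squares fit over $\mathcal G$. If $m\in\mathcal N$, then $\|\hat g-m\|_2\le C\sqrt L/K$ with high probability.*

PROOF. Rounding the monotone parts of $\Phi$ produces a $g_0\in\mathcal G$ with $|g_0-m|\le2/K$. By the bound on sign patterns, $\mathcal G$ has at most $e^E$ restrictions to any $2n$ points, where $E=C(p+K)L\le CnL/K^2$.

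Let $\|\cdot\|_n$ be the empirical $L^2$-norm. The least squares property and a union bound give, with high probability,

$$\|\hat g-m\|_n^2\le4K^{-2}+C\|\hat g-g_0\|_n\sqrt{E/n}.$$

So $\|\hat g-m\|_n\le C\sqrt L/K$. By Theorem 11.2 of [11], for a uniformly bounded class with at most $e^E$ such restrictions, the probability that some member $f$ has $\|f\|_2>2\|f\|_n+t$ is at most $3\exp(E-cnt^2)$. Apply this to $\mathcal G-m$ with $t=C\sqrt L/K$. □

PROOF OF COROLLARY 2.2. The level and the radius follow from Lemma 4.6 and Theorem 2.1(b). Under the alternative, $\|m-\hat g\|_1\ge\rho^*$ because $\hat g\in\mathcal N$. For large $C_2$ we have $\rho^*>\Lambda(C_1\sqrt L+1)\rho_2$. So the test rejects on the event in (2.3). □

PROOF OF THEOREM 2.3. We use two elementary devices. First, let $g+\Delta$ be a random regression function and let $\Delta'$ be an independent copy of $\Delta$. For binary responses, the $\chi^2$-divergence of the mixture from the null law satisfies

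$$1+\chi^2=\mathbb E(1+\langle\Delta,\Delta'\rangle)^n\le\mathbb Ee^{n\langle\Delta,\Delta'\rangle},\qquad\langle f,f'\rangle=\mathbb E_X\frac{ff'}{1-g^2}.\tag{4.13}$$

Second, if $X'$ has the law of $X$ and $\theta^TX'=\theta^TX$, then

$$2\,\mathbb E|m(X)-G(\theta^TX)|\ge\mathbb E|m(X)-m(X')|.\tag{4.14}$$

Write $x=(y,w,v)$, where $y$ is real, $v$ has $q=\lfloor p/2\rfloor\ge2$ coordinates, and $w$ has the remaining ones, at least $p/4$ in number. Recall that the inner product $a$ of independent uniform unit vectors in $\mathbb R^j$ satisfies

$$\mathbb Ee^{tja^2}\le(1-2t)^{-1/2},\qquad0\le t<1/2.\tag{4.15}$$

*Step* 1: *the rate $(p/n)^{1/2}$.* Take $g=0$ and

$$m=r\big(c_0^2-1\{|\beta_1^Tw|\le1,\ |\beta_2^Tv|\le1\}\big)\in\mathcal U_1.$$

Here $\beta_1,\beta_2$ are independent uniform unit vectors, and $c_0$ is the normal probability of $[-1,1]$. Since the indicator of $[-1,1]$ is even, its Hermite expansion gives $\langle m,m'\rangle\le r^2(a_1^2+a_2^2)$, where $a_i=\beta_i^T\beta_i'$. By (4.13) and (4.15), $\chi^2$ is small if $r$ is a small multiple of $\min\{1,(p/n)^{1/2}\}$.

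Given $\theta$, resample $X$ along a direction in the plane of $\beta_1,\beta_2$ that is orthogonal to $\theta$. The indicator changes with probability at least $c$. So (4.14) gives separation $cr$.

*Step* 2: *tilted level sets.* Let $A_0$ be a large constant depending on $\eta$. Put

$$k=\lceil A_0(\sqrt p/n)^{-2/5}\rceil\quad\text{if }d=1,\qquad k=\lceil A_0(p/n)^{-1/3}\rceil\quad\text{if }d=2.$$

Let $h=1/k$, and from now on let $R=5\log n$. We may assume $k\le n$. Draw independent vectors $\xi_{lj}\sim N(0,\mathrm{Id}/q)$ in $\mathbb R^q$, for $1\le l\le k$ and $j\in\mathbb Z$. For $t=(j+s)h$ with $0\le s\le1$, define

$$b_l(t)=\frac h{10R}\Big(\xi_{lj}\cos\frac{\pi s}2+\xi_{l,j+1}\sin\frac{\pi s}2\Big),\qquad b_{-l}=-b_l,\quad b_0=0.$$

The law of $b_l(t)$ is symmetric and does not depend on $t$.

Each $x$ receives a label $l(x)$. For $d=1$ it is always $1$. For $d=2$, draw an independent uniform unit vector $\beta$ and put $u=\beta^Tw$. The label is $\operatorname{sign}(u)\lceil k|u|\rceil$ if $|u|\le1$, and $0$ otherwise.

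Let $\mathcal T$ be the convex set of all $v$ with $|\xi_{lj}^Tv|\le R$ for $l\le k$ and $|j|\le3Rk$. Put $m(x)=1$ for $v\notin\mathcal T$, and

$$m(x)=-1+\frac1{2R}\int_{-2R}^{2R}1\{t+b_{l(x)}(t)^Tv<y\}\,dt\qquad\text{for }v\in\mathcal T.$$

The null function $g$ is $y/(2R)$ truncated to $[-1,1]$.

For $v\in\mathcal T$, the function $t\mapsto b_l(t)^Tv$ is bounded by $h/4$ and is $1/2$-Lipschitz on $[-2R,2R]$. Hence, for a fixed label and $-1\le s<1$,

$$\{m\le s\}=\{v\in\mathcal T,\ y\le2Rs+b_l(2Rs)^Tv\}.$$

This set is convex. So $m\in\mathcal U_1$ if $d=1$, and $m$ is quasi-convex on the hyperplanes $\{\beta^Tw=u\}$ if $d=2$.

To verify (2.2) for $d=2$, consider the part of a line on which $v\in\mathcal T$. It has at most $2k+3$ pieces with constant label. On each piece $m$ is monotone and $|m-g|\le h/(8R)$. The variation on this part is therefore at most $3$, and on the whole line it is at most $7$. Thus $m\in\mathcal U_2$.

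*Step* 3: *separation.* Since $\mathbb E\exp(\xi_{lj}^Tv)\le2$ for standard normal $v$, we have

$$\mathbb P(v\notin\mathcal T\text{ or }|y|>R)=o(1/n),\tag{4.16}$$

jointly over $X$ and the prior. In particular, with prior probability tending to one, $\mathcal T$ has normal measure at least $1-1/n$. Assume this.

Given $\theta$, let $P$ be an orthogonal projection of rank $q-1$ that annihilates the $v$-part of $\theta$. Obtain $X'=(y,w,v')$ by resampling $Pv$. For $v,v'\in\mathcal T$, the two sets of $t$ in the definition of $m$ are nested. Integrating over $y$ therefore gives

$$\mathbb E_y|m(y,w,v)-m(y,w,v')|\ge\frac cR\int_0^1|b_l(t)^T(v-v')|\,dt.$$

The expectation of the integrand is a constant times $|Pb_l(t)|$. By the Cauchy–Schwarz inequality, restriction to $v,v'\in\mathcal T$ removes at most half of it.

Let $\sigma_{lj}$ be the smaller singular value of the matrix $(\xi_{lj},\xi_{l,j+1})$. Since $P$ has corank one, $\|P(\xi_{lj},\xi_{l,j+1})\|\ge\sigma_{lj}$. Hence

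$$\int_{jh}^{(j+1)h}|Pb_l(t)|\,dt\ge ch^2\sigma_{lj}/R,$$

whatever $\theta$ is. The $\sigma_{lj}$ have means at least $c$ and variances at most one. They are independent in $l$ and 1-dependent in $j$. For $d=2$, each label $1,\dots,k$ has probability at least $ch$. By Chebyshev's inequality and (4.14), $m$ is at distance at least $ch/R^2$ from all single-index functions, with prior probability $1-O(1/k)-o(1)$.

*Step* 4: *a centered substitute.* Let $D_l(t,v)$ be $b_l(t)^Tv$ truncated to $[-h/4,h/4]$. Put

$$f_l(y,v)=\frac{1\{|y|\le R\}}{2R}\int_{\mathbb R}[1\{t+D_l(t,v)<y\}-1\{t<y\}]\,dt,$$

and $\Delta(x)=f_{l(x)}(y,v)$. Then $|f_l|\le h$, and $|g|\le1/2$ wherever $\Delta\ne0$. Moreover, $m=g+\Delta$ off the event in (4.16). It therefore suffices to bound (4.13) for this $\Delta$.

For fixed $v$, the law of $D_l(t,v)$ is symmetric and does not depend on $t$. So $f_l(y,v)$ has prior mean zero. The same is true of its even and odd parts in $v$, denoted by $f_l^+$ and $f_l^-$. These parts are orthogonal, and $f_{\pm l}=f_l^+\pm f_l^-$.

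We claim that, for independent copies $f,f'$ of $f_1$ and $|t|h^3\le cq$,

$$\mathbb Ee^{t\langle f^+,f'^+\rangle}\le e^{Ct^2h^5/q^2},\qquad\mathbb Ee^{t\langle f^-,f'^-\rangle}\le e^{Ct^2h^5/q}.\tag{4.17}$$

Let $Z_j^\pm$ be the contribution of $y\in[(j-\frac12)h,(j+\frac12)h)$ to the inner product. It has mean zero. Let $\omega_j\le h$ be the normal probability of this interval.

For fixed $y$ in the interval, $f^\pm$ is a nonrandom function $F^\pm$ of the three variables $\xi_{1i}^Tv$ with $|i-j|\le1$. It is bounded by $h$. By the argument just given, it has mean zero under $N(0,\mathrm{Id}_3)$. Let $\Gamma$ be the Gram matrix of the six vectors that enter $f$ and $f'$, and put $\zeta=\min(1,\|\Gamma-\mathrm{Id}\|)$. The expectation of $f^\pm f'^\pm$ over $v$ is

$$\int F^\pm\otimes F^\pm\,dN(0,\Gamma).$$

This vanishes at $\Gamma=\mathrm{Id}$. Differentiating the normal density shows that its first two derivatives in $\Gamma$ are $O(h^2)$ for $\zeta\le1/2$. For $F^+$, the first derivatives also vanish at the identity. For an entry in a diagonal block this is because the other factor has mean zero. For the remaining entries it is because $F^+$ is even. Thus

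$$|Z_j^-|\le C\omega_jh^2\zeta,\qquad|Z_j^+|\le C\omega_jh^2\zeta^2,$$

and these bounds are trivial for $\zeta>1/2$.

Bernstein's inequality gives $\mathbb P(\zeta>s)\le Ce^{-cqs^2}$. So $Z_j^-$ is sub-Gaussian with scale $C\omega_jh^2/\sqrt q$, and $Z_j^+$ is subexponential with scale $C\omega_jh^2/q$. Terms whose indices agree modulo three are independent, and $\sum\omega_j^2\le h$. Hölder's inequality now gives (4.17).

For $d=1$, the Cauchy–Schwarz inequality and (4.17) with $t=2n$ give

$$1+\chi^2\le\exp(Cn^2h^5/q)\le\exp(CA_0^{-5}).$$

Together with Steps 1 and 3, this settles that case.

*Step* 5: *the hidden direction.* Let $d=2$. Condition on $\beta,\beta'$, and put $a=\beta^T\beta'$. Then

$$\langle\Delta,\Delta'\rangle=\sum_{l,l'\ge1}\big[\pi^+_{ll'}\langle f_l^+,f_{l'}'^+\rangle+\pi^-_{ll'}\langle f_l^-,f_{l'}'^-\rangle\big].$$

Here $\pi^+_{ll'}$ is the probability that the two labels have absolute values $l$ and $l'$. The number $\pi^-_{ll'}$ is the expectation of the product of their signs on that event.

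The row and column sums of $\pi^+$ are at most $h$. Those of $|\pi^-|$ are at most $C|a|h$. This is clear for $|a|>1/2$. For $|a|\le1/2$, it holds because $\pi^-=0$ at $a=0$ and the bivariate normal density on $[-1,1]^2$ changes by $O(|a|)$.

By Birkhoff's theorem, a matrix whose absolute row and column sums are at most one is a convex combination of signed partial permutation matrices. For such a matrix the double sum has at most $k$ terms, and they are independent. Hence the inequalities of Cauchy–Schwarz and Jensen, together with (4.17), give

$$\mathbb E[e^{n\langle\Delta,\Delta'\rangle}|\beta,\beta']\le\exp\{Ck(nh)^2h^5(q^{-2}+a^2q^{-1})\}\le\exp\{CA_0^{-6}(1+pa^2)\}.$$

The restriction on $t$ is met because $nh^4\le pA_0^{-3}$. By (4.15), $\chi^2$ is as small as we wish for large $A_0$. With Step 3 and (4.16), the theorem follows. □

PROOF OF PROPOSITION 2.5. Let $\gamma$ be the standard normal law on $\mathbb R^p$, let $\bar F$ be the univariate normal tail function, and put $t=p^{1/6}$. Draw a Poisson process with intensity $(\log2/\bar F(t))\gamma$. Let $A$ be the intersection of the halfspaces $\{x:\xi^Tx\le t\sqrt p\}$ over its points $\xi$. Then

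$$\pi(x):=\mathbb P(x\in A)=2^{-\bar F(t\sqrt p/|x|)/\bar F(t)}.$$

Fix a small $\eta'>0$. On the shell $\{||x|^2/p-1|\le\eta'/t^2\}$ we have $\pi(x)=1/2+O(\eta')$. The complement of the shell has measure at most $2\exp(-c\eta'^2p^{1/3})$.

It suffices to treat $n=\lfloor\exp(cp^{1/3})\rfloor$ with $c$ small. Draw $4n$ points from $\gamma$. With probability tending to one, all lie in the shell and all pairs satisfy $|X_i+X_j|^2\le2.5p$. Summed over pairs, the expected number of halfspaces that exclude both points is then at most

$$16n^2\bar F(2t/\sqrt{2.5})/\bar F(t)\le16n^2e^{-0.3t^2}\to0.$$

Deleting these halfspaces makes the variables $1_A(X_i)$ conditionally independent. Hence their law is within $o(1)$ in total variation of that of independent Bernoulli variables with means $\pi(X_i)$.

For (a), let $A'$ be an independent copy of $A$. In the Bernoulli model the responses are independent fair signs, as under the null hypothesis.

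For (b), keep a point of the shell with probability $0.3/\pi(x)$ if it lies in $A$, and with probability $0.3/(1-\pi(x))$ otherwise. Keep points outside the shell with probability $0.6$. Given $A$, the retained points have density $1+O(\eta')$ with respect to $\gamma$. At least $n$ points are retained with probability tending to one. In the Bernoulli model they have law $\gamma$, and on the shell their responses are independent fair signs. So in both cases the mixture is within $o(1)$ of the null law.

It remains to check separation. Members of $\mathcal N$ are signed mixtures of a constant and indicators of halfspaces, with total mass at most $M+1$. Since $n/p\to\infty$, the Vapnik–Chervonenkis inequality shows that $n^{-1}\sum Y_ig(X_i)-\mathbb Emg\to0$ in probability, uniformly in $g\in\mathcal N$ and in the underlying law.

Under the null hypothesis these averages tend to zero uniformly in $g$. They therefore do so under the mixture, and $\sup_{g\in\mathcal N}\mathbb Emg\to0$ in prior probability. Moreover,

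$$\|m-g\|_1\ge\mathbb Em^2-\mathbb Emg.$$

In (b), $m^2=1$. In (a), the Bernoulli approximation and the law of large numbers give $\mathbb Em^2\ge1/4$ with prior probability tending to one. □
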